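# The Low-SNR Cost of an Evenly Spaced State in the Peak-Constrained Dirty Paper Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—A peak-limited transmitter sends over a Gaussian channel with an additive i.i.d. state that it knows noncausally. Let the noise have unit variance, let the input lie in $[-a,a]$, and let the state be uniform on $N$ consecutive points of a grid with fixed spacing $\delta$. This paper determines the capacity loss caused by the state as $a\to0$, with its exact constant and uniformly in $N$. Up to a critical state width of order $a^{-1/2}$, the loss is asymptotic to $a^4/2$ times the state variance. Beyond that width a different precoder is needed, and the loss saturates at $\kappa(\delta)a^3$, where $\kappa(\delta)$ is an explicit integral. As a consequence, the worst-case capacity over all real states of finite variance is $\frac{a^2}{2}+\frac{\zeta(1/2)}{2\sqrt\pi}a^3+o(a^3)$ nats, where $\zeta$ is the Riemann zeta function. On–off signaling achieves these rates, and the converse covers all inputs that obey the peak constraint.

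## I. Introduction

An optical transmitter that serves several users knows the interference that each user's signal causes to the others. Each link can therefore be treated as a channel with a state known at the encoder, whose capacity is given by the Gelfand–Pinsker (GP) Theorem [1], [2, Theorem 7.3]. Under an average power constraint and Gaussian noise, this dirty paper channel (DPC) loses nothing to the state [3], [4].

Optical emitters are limited in peak amplitude, and the optimal state-free input is then discrete [5]. This led Zhang and Chaaban [6] to the peak-constrained DPC whose state lies on an evenly spaced grid. Their precoders come close to the state-free capacity at moderate and high signal-to-noise ratio (SNR). At low SNR, their closed-form bounds become negative, and their second precoder has only one signal point once the peak is smaller than the grid spacing. Their numerical rates in this regime also fall sharply as the state widens.

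Other related work includes lower bounds for PAM inputs [7], [8], the rate loss under hard input constraints and strong interference [9], and causal precoding against discrete interference [10], [11]. To our knowledge, no earlier converse separates the noncausal capacity of the channel in [6] from its state-free capacity at low SNR.

We therefore ask: *how much does a grid of interference cost a weak transmitter, and how does the cost depend on the spacing and the length of the grid?*

We answer this question asymptotically for every fixed spacing and all lengths at once. Against a narrow uniform state, the transmitter only needs to select a suitable on–off codeword and send it unchanged. Against a wide one, a code symbol must also be able to act as a threshold, so that the input switches as the state crosses it. Each threshold costs some rate. We compute the least possible cost and show that it determines the capacity loss.

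Sec. II gives the model, and Sec. III states the capacity results. Sec. IV computes the cost of a threshold. Sec. V presents the precoders and the matching converse, and Sec. VI concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural. Mutual information, relative entropy, expectation and variance are denoted by $\mathsf I$, $\mathsf D$, $\mathbb E$ and $\mathbb V$. The standard Gaussian density is $\phi$, and $\phi_s(y)=\phi(y-s)$. We write $[x]^+=\max\{0,x\}$ and set $\operatorname{sgn}0=1$. The relation $f\sim g$ means $f/g\to1$. A $\delta$-grid is a translate of $\delta\mathbb Z$.

## II. The Discrete-State Dirty Paper Channel: Model and Loss

### A. The Channel

**Definition 1.** The peak-constrained DPC is
$$Y=X+S+Z,\qquad |X|\le a, \tag{1}$$
where $Z$ is standard Gaussian noise. The state $S$ is i.i.d., has finite variance, is independent of the noise, and is known noncausally to the encoder only.

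An intensity channel with $X\in[0,\mathsf A]$ and noise variance $\sigma^2$ reduces to (1) with $a=\mathsf A/(2\sigma)$ and the state measured in units of $\sigma$. Following [6], a state that is uniform on $N$ consecutive points of a $\delta$-grid is called evenly spaced discrete uniform (ESDU). We always center an ESDU state at zero.

The GP Theorem, with its usual extension to real alphabets, gives the capacity
$$\mathsf C=\sup\ \bigl\{\mathsf I(U;Y)-\mathsf I(U;S)\bigr\}. \tag{2}$$
The supremum is over all $P_{U|S}$ with $\mathsf I(U;S)<\infty$ and all maps $X=x(U,S)\in[-a,a]$. We call such a choice a *scheme*.

### B. The Loss

Let $\mathsf C_0$ be the state-free capacity, and let $\mathsf L=\mathsf C_0-\mathsf C$. By the chain rule, the loss of a given scheme is
$$\mathsf C_0-\mathsf I(U;Y)+\mathsf I(U;S)=\bigl[\mathsf C_0-\mathsf I(X;Y|S)\bigr]+\mathsf I(U;S|Y). \tag{3}$$
The next lemma controls the first term. It is a quantitative form of the optimality of binary inputs at small amplitude [5].

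**Lemma 1.** Let $a\le1$. Then $\mathsf C_0=a^2/2+O(a^4)$, and every $X\in[-a,a]$ satisfies
$$\mathsf C_0-\mathsf I(X;X+Z)\ge\tfrac12(1-a^2)\bigl(a^2-\mathbb E[X^2]+(\mathbb EX)^2\bigr). \tag{4}$$
If $X\in\{\pm a\}$ has mean $am$, then
$$\mathsf C_0-\mathsf I(X;X+Z)\le\tfrac12a^2m^2(1+a^2)(1+m^2). \tag{5}$$

*Proof:* See Appendix A. ∎

## III. The Capacity Loss at Low SNR

Fix $\delta>0$ and let $\theta=\sum_{s\in\delta\mathbb Z}\phi_s$. For $h\in\{\delta,2\delta,\dots\}$, define
$$w_h=\int\frac{\phi_0\phi_h}{\theta}\,dy,\qquad v_h=\int\Bigl(y-\frac h2\Bigr)^2\frac{\phi_0\phi_h}{\theta}\,dy. \tag{6}$$
With $\chi(k)=\frac2\delta\sin\frac{k\delta}2$, define
$$\Psi_\delta(k)=4\sum_hv_h\sin^2\frac{kh}2+\min_{\lambda\in\mathbb R}\sum_hw_h\Bigl(h\cos\frac{kh}2-\lambda\sin\frac{kh}2\Bigr)^2, \tag{7}$$
$$\kappa(\delta)=\frac1\pi\int_0^{\pi/\delta}\frac{\Psi_\delta(k)}{\chi(k)^2}\,dk,\qquad \kappa(0)=-\frac{\zeta(1/2)}{2\sqrt\pi}\approx0.412. \tag{8}$$
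The term $h=\delta$ in the first sum of (7) shows that $\kappa(\delta)\ge\delta v_\delta>0$.

**Theorem 1.** Fix $\delta>0$. Let $S$ be ESDU with spacing $\delta$ and $N\ge2$ points, and put
$$b=\sqrt{\frac{3a\,\mathbb V[S]}{2\kappa(\delta)}},\qquad \mathbb V[S]=\frac{\delta^2(N^2-1)}{12}.$$
As $a\to0$, uniformly in $N$,
$$\mathsf L=(1+o(1))\,\kappa(\delta)\,a^3\Lambda(b),\qquad 
\Lambda(b)=\begin{cases}b^2/3,& b\le1,\\[2pt] 1-\dfrac{2}{3b},& b\ge1.\end{cases} \tag{9}$$

**Theorem 2.** Fix $\delta\ge0$. For $\delta>0$, let $\mathcal P_\delta$ be the set of finite-variance distributions on a $\delta$-grid. Let $\mathcal P_0$ be the set of all finite-variance distributions on $\mathbb R$. As $a\to0$,
$$\inf_{P_S\in\mathcal P_\delta}\mathsf C=\frac{a^2}2-\kappa(\delta)a^3+o(a^3). \tag{10}$$

Both theorems are proved in Sec. V.

**Remark 1.** The theorems have the following consequences.

1. For $b\le1$, (9) reads $\mathsf L\sim a^4\mathbb V[S]/2$. In particular, every fixed ESDU state strictly reduces the capacity for all small $a$.
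2. The spacing matters beyond its effect on the variance only when the width $N\delta$ exceeds about $\sqrt{8\kappa(\delta)/a}$.
3. The ratio $\mathsf C/\mathsf C_0$ tends to $1$ uniformly over $\mathcal P_0$. Thus a wide state does not force the low-SNR rate to collapse.
4. In optical units, the worst-case capacity over $\mathcal P_0$ is
$$\frac{\mathsf A^2}{8\sigma^2}+\frac{\zeta(1/2)}{16\sqrt\pi}\frac{\mathsf A^3}{\sigma^3}+o\Bigl(\frac{\mathsf A^3}{\sigma^3}\Bigr).$$
5. Our schemes use only $X=\pm a$. Both theorems therefore also hold for the binary-input DPC of [7], [8].

## IV. The Cost of a Threshold

Given $U=u$, the logarithm of the posterior $P(u|s,y)$ is, up to normalization, an affine function of $y$ with slope $x(u,s)$. The term $\mathsf I(U;S|Y)$ in (3) is small when these functions nearly agree for nearby values of $s$. This motivates the following definition.

**Definition 2.** A *chain* is a family of affine functions $f_s(y)=\ell_s+\xi_s(y-s)$ with $|\xi_s|\le1$, indexed by consecutive points of a $\delta$-grid $\Gamma$. Its energy is
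$$\mathcal E(f)=\frac12\sum_{s<t}\int\frac{\phi_s\phi_t}{\theta_\Gamma}(f_s-f_t)^2dy+\frac12\sum_s(1-\xi_s^2), \tag{11}$$
where $\theta_\Gamma=\sum_{s\in\Gamma}\phi_s$.

An *interface* is a chain on all of $\Gamma$ that equals one fixed function of slope $+1$ far to the left and one fixed function of slope $-1$ far to the right. A *step* is an interface on $\delta(\mathbb Z+\frac12)$ with $\xi_s=-\operatorname{sgn}s$.

We will use the following identity, valid for each $y$ and each nonempty index set $I$:
$$\min_{G\in\mathbb R}\sum_{s\in I}\phi_s(G-f_s)^2=\frac{\sum_{s<t\text{ in }I}\phi_s\phi_t(f_s-f_t)^2}{\sum_{s\in I}\phi_s}. \tag{12}$$

**Theorem 3.** The following statements hold.

1. For every $\delta>0$, the infimum of $\mathcal E$ over interfaces equals its infimum over steps, and both equal $\tau\triangleq2\kappa(\delta)/\delta$.
2. A *continuous step* is a family $f_s(y)=-y\operatorname{sgn}s+\int_0^s\beta$, $s\in\mathbb R$, with $\beta$ smooth and compactly supported. The infimum of $\frac12\iint_{s<t}\int\phi_s\phi_t(f_s-f_t)^2\,dy\,ds\,dt$ over continuous steps is $2\kappa(0)$.
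3. We have $\kappa(\delta)\to\kappa(0)$ as $\delta\to0$, and $\kappa(\delta)\sim\pi^3\phi(\delta/2)/\delta^2$ as $\delta\to\infty$.

*Proof:* See Appendix B. ∎

Part 1 is an optimal profile problem of the kind studied for nonlocal phase transitions [12]. The rearrangement arguments used there need a nonnegative interaction, which is not guaranteed once the intercepts $\ell_s$ are eliminated. For fine grids we use Rogosinski's subordination theorem [13] instead.

## V. Proposed Precoding Schemes and Their Optimality

All three schemes use GP random binning.

1. *Transmitter:* Select, from the bin of the message, a codeword that is jointly typical with the state under
$$P(du|s)=\frac{e^{a\ell_u(s)}\mu(du)}{\Omega(s)}, \tag{13}$$
where $\Omega(s)$ is the normalizing constant. Send $x=a\xi_u(s)\in\{\pm a\}$.
2. *Receiver:* Find the codeword that is jointly typical with the output, and declare its bin.

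The schemes differ in the measure $\mu$ and the functions $\ell_u$ and $\xi_u$. From now on we write $\kappa=\kappa(\delta)$.

### A. Scheme 1: No Thresholds

For $u\in\{+,-\}$, let $\mu(u)=\frac12$, $\xi_\pm(s)=\pm1$ and $\ell_\pm(s)=\pm s$. The state affects only the selection of the codeword.

### B. Scheme 2: Thresholds Only

Fix a step $f$ of nearly minimal energy. Let $\mu$ be counting measure on the midpoints between neighboring grid points, and set
$$\xi_u(s)=-\operatorname{sgn}(s-u),\qquad \ell_u(s)=\ell_{s-u}. \tag{14}$$
For a general real state, use a continuous step, $\ell_s=f_s(s)$, and Lebesgue measure.

The offset $S-U$ is independent of $S$, which is a standard device against strong interference (cf. [7]–[9]). Here the offset has a Laplace law of scale $1/a$, corrected near the origin.

### C. Scheme 3: Thresholds in the Middle of the Grid

For an ESDU state with $b>1$, let $d=\sqrt{2\kappa/a}$ and $r=N\delta/2-d$. Use the two symbols of Scheme 1, each with $\mu(u)=\frac12$. Add the thresholds (14) with $|u|\le r$, each with $\mu(u)=a\delta/2$.

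### D. Achievability and Converse

**Proposition 1.** Fix $\delta$ and let $a\to0$. With suitably chosen steps, the following bounds hold.

1. For ESDU states with bounded $b$, Scheme 1 loses at most $(1+o(1))a^4\mathbb V[S]/2$.
2. Scheme 2 loses at most $(\kappa+o(1))a^3$, uniformly over $\mathcal P_\delta$. This includes $\delta=0$.
3. For ESDU states with $b\to b_0\in(1,\infty)$, Scheme 3 loses at most $(1+o(1))\kappa a^3\Lambda(b_0)$.

*Proof:* See Appendix C. ∎

**Proposition 2.** Fix $\delta>0$. For ESDU states with $a\to0$ and $b\to b_0\in[0,\infty)$, we have $\mathsf L\ge(1-o(1))\kappa a^3\Lambda(b)$.

*Proof:* See Appendix D. ∎

*Proof of Theorem 1:* By passing to subsequences, it suffices to treat sequences with $b\to b_0\in[0,\infty]$. If $b_0<\infty$, the two propositions give (9). Hence (9) holds uniformly on bounded ranges of $b$.

If $b_0=\infty$, Scheme 2 gives the upper bound. For the lower bound, fix $M>0$ and put $n=\lceil Ma^{-1/2}\rceil$. Split the state alphabet into blocks of between $n$ and $2n$ consecutive points, and let $W$ be the index of the block containing $S$. Since $W$ is a function of $S$,
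$$\mathsf I(U;Y)-\mathsf I(U;S)\le\mathsf I(U;Y|W)-\mathsf I(U;S|W).$$
Given $W$, the state is a shifted ESDU state with bounded $b$. Therefore
$$\mathsf L\ge(1-o(1))\,\kappa a^3\Lambda\bigl(\delta M/\sqrt{8\kappa}\bigr).$$
Letting $M\to\infty$ completes the proof. ∎

*Proof of Theorem 2:* Scheme 2 and Lemma 1 give the lower bound on the capacity. For $\delta>0$, Theorem 1 with $N=\lceil1/a\rceil$ gives the upper bound. For $\delta=0$, use $\mathcal P_{\delta'}\subset\mathcal P_0$ for each $\delta'>0$, and then let $\delta'\to0$ using part 3 of Theorem 3. ∎

## VI. Conclusions

We determined the low-SNR capacity loss of the peak-constrained DPC with an ESDU state, for each fixed spacing and uniformly in the number of points. As the state widens, the loss changes from quartic to cubic in the amplitude. Long, fine grids approach the worst case among all finite-variance states, which gives the constant $-\zeta(1/2)/(2\sqrt\pi)$.

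The results are asymptotic and do not give the exact capacity at a fixed amplitude. Theorem 1 also does not cover spacings that vary with $a$. Both questions are left for future work.

## Appendix A: Proof of Lemma 1

Let $p^*(y)=\phi(y)e^{-a^2/2}\cosh(ay)$ be the output density for equiprobable inputs $\pm a$. Put
$$i(x)=\mathsf D(\phi_x\|p^*)=\tfrac12(x^2+a^2)-\mathbb E\log\cosh\bigl(a(x+Z)\bigr).$$
This function is even and satisfies $i''\ge1-a^2$. Hence $i(a)-i(x)\ge\frac12(1-a^2)(a^2-x^2)$ on $[-a,a]$. Since
$$\mathsf I(X;X+Z)=\mathbb E\,i(X)-\mathsf D(P_{X+Z}\|p^*),$$
we obtain $\mathsf C_0=i(a)=a^2/2+O(a^4)$.

The moment generating function of $p^*$ is at most $e^{(1+a^2)t^2/2}$. The variational formula for relative entropy then gives $\mathsf D(P_{X+Z}\|p^*)\ge(\mathbb EX)^2/(2+2a^2)$. This proves (4).

For a binary input with mean $am$, the output density is $(1+z)p^*$ with $z=m\tanh(ay)$. By symmetry, the left side of (5) equals
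$$\int p^*\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\,dy\le\frac12\int p^*z^2(1+z^2)\,dy.$$
The bounds $z^2\le m^2$ and $z^2\le m^2a^2y^2$ now give (5). ∎

## Appendix B: Proof of Theorem 3

### 1) Fourier form of the energy

By (12), an interface satisfies
$$2\mathcal E(f)=\min_{G(\cdot)}\sum_s\int\phi_s\Bigl[\bigl(G(y)-\ell_s-\xi_s(y-s)\bigr)^2+1-\xi_s^2\Bigr]dy.$$
For fixed $G$ and $\ell$, the sum is affine in each $\xi_s$. We may therefore assume that every $\xi_s$ is $\pm1$.

For each midpoint $z$ between neighboring sites, write
$$f_{z+\delta/2}(y)-f_{z-\delta/2}(y)=\beta_z+\alpha_z(y-z). \tag{15}$$
The slopes determine $\alpha$, while $\beta$ is an arbitrary finitely supported real sequence. Let the sign changes of $\xi$ occur at $z_0<\dots<z_{2J}$. Put
$$\Pi(k)=\sum_j(-1)^je^{-ikz_j},\qquad\rho=|\Pi|^2,\qquad K=\pi/\delta.$$
Then $\hat\alpha(k)\triangleq\sum_z\alpha_ze^{-ikz}=-2\Pi(k)$.

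Consider a pair $s<t$ with $t-s=h$ and midpoint $m$. Since $\theta_\Gamma$ is symmetric about $m$, its integral in (11) equals
$$v_h\Bigl(\sum_{s<z<t}\alpha_z\Bigr)^2+w_h\Bigl(\sum_{s<z<t}\bigl[\beta_z+(m-z)\alpha_z\bigr]\Bigr)^2. \tag{16}$$
As functions of $m$, the two inner sums have Fourier transforms $\hat\alpha E_h$ and $\hat\beta E_h+i\hat\alpha E_h'$, where $E_h(k)=\sin(kh/2)/\sin(k\delta/2)$.

Apply Parseval's identity and minimize over $\hat\beta(k)$ at each frequency. The minimizer is
$$\hat\beta=-i\hat\alpha\,\frac{\sum_hw_hE_hE_h'}{\sum_hw_hE_h^2}.$$
The denominator is bounded and at least $w_\delta$. The minimizer is thus the transform of a real square-summable sequence, and finitely supported sequences approach the minimum. This gives
$$\inf_\beta\mathcal E=\frac2{\pi\delta}\int_0^K\frac{\Psi_\delta\,\rho}{\chi^2}\,dk. \tag{17}$$
A step has $\rho\equiv1$, for which (17) equals $\tau$. It remains to show that $J\ge1$ does no better.

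Each of the $h/\delta$ residue classes modulo $h$ must change sign, so
$$\sum_s(\xi_{s+h}-\xi_s)^2\ge4h/\delta. \tag{18}$$
Equality holds for all large $h$. For $h=\delta$, the left side equals $4+8J$.

### 2) The case $\delta\ge1$

By (16) and (18), $J\ge1$ implies $2\mathcal E\ge4\sum_nnv_{n\delta}+8v_\delta$. The step with $\beta=0$ has
$$2\mathcal E=4\sum_{n\ge1}nv_{n\delta}+\delta^2\sum_{n\ge2}\frac{n^3-n}3w_{n\delta}. \tag{19}$$
It suffices to show that the last term of (19) is at most $8v_\delta$.

Jacobi's triple product gives
$$\theta(y)\propto\prod_{j\ge1}\bigl|1+q^{2j-1}e^{2\pi iy/\delta}\bigr|^2,\qquad q=e^{-2\pi^2/\delta^2}.$$
Thus $\theta$ decreases on $[0,\delta/2]$. For the same reason, so does the $\delta$-periodization of $e^{-y^2}$. Now
$$w_{n\delta}=\frac{e^{-n^2\delta^2/4}}{2\pi}\int\frac{e^{-y^2}}{\theta(y+n\delta/2)}\,dy.$$
The integral depends only on the parity of $n$. By Chebyshev's integral inequality on $[0,\delta/2]$, it is larger for odd $n$. Hence $w_{n\delta}\le w_\delta e^{-(n^2-1)\delta^2/4}$.

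For $0<p<1$, we have
$$\frac{d^2}{dx^2}\log|1+pe^{ix}|^2\le\frac{2p}{(1-p)^2}\le\frac2{\log^2p}.$$
Summing over the product gives $(\log\theta)''\le\frac{2\delta^2}{\pi^2}\sum_j(2j-1)^{-2}=\delta^2/4$.

The even density proportional to $e^{-y^2}/\theta(y+\delta/2)$ therefore has Fisher information at most $2+\delta^2/4$. Its variance is $v_\delta/w_\delta$, so the Cramér–Rao inequality gives $w_\delta\le(2+\delta^2/4)v_\delta$.

The last term of (19), divided by $v_\delta$, is thus at most
$$\sum_{n\ge2}\delta^2\Bigl(2+\frac{\delta^2}4\Bigr)\frac{n^3-n}3e^{-(n^2-1)\delta^2/4}.$$
The term $n=2$ is at most $\frac{16}{3e}+\frac{32}{9e^2}<2.5$. The other terms decrease in $\delta\ge1$, and at $\delta=1$ they sum to less than $3.8$. The total is below $8$, as required.

### 3) A low-frequency inequality

We next show that, for every $T>0$,
$$\int_0^T\frac{\rho(k)-1}{k^2}\,dk\le0. \tag{20}$$

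Rogosinski's theorem [13], [14, Theorem 6.2] states the following. Let $g=\sum g_nz^n$ be analytic in the unit disc, let $\omega$ be an analytic self-map of the disc with $\omega(0)=0$, and write $g\circ\omega=\sum\tilde g_nz^n$. Then $\sum_{n=1}^M|\tilde g_n|^2\le\sum_{n=1}^M|g_n|^2$ for every $M$.

Let the indicator of a subset of the circle have Fourier coefficients $c_n$, with $0<c_0<1$. The real part of $c_0+2\sum_{n\ge1}c_nz^n$ is the Poisson integral of the indicator. This function therefore maps the disc into the strip $0<\operatorname{Re}<1$. For the centered arc of the same measure, the function is
$$g(z)=c_0+\frac1{i\pi}\log\frac{1-ze^{-i\pi c_0}}{1-ze^{i\pi c_0}},$$
which maps the disc conformally onto that strip and has $g(0)=c_0$. The theorem applies, and the arc maximizes $\sum_{n=1}^M|c_n|^2$.

Now let $A\subset\mathbb R$ be a finite union of bounded intervals, and let $A^*$ be an interval of the same length. Place both on a circle whose length tends to infinity. The partial sums become Riemann sums, and we obtain
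$$\int_0^T|\hat 1_A|^2dk\le\int_0^T|\hat 1_{A^*}|^2dk.$$
This inequality was studied by Oganesyan [15], who proved it under restrictions on the bandwidth or on the set.

Take $A=[z_0,z_1]\cup[z_2,z_3]\cup\dots\cup[z_{2J},R]$ and $A^*=[z_*,R]$, where $z_*=\sum_j(-1)^jz_j$. The inequality becomes
$$\int_0^T\frac{\rho-1}{k^2}\,dk\le2\operatorname{Re}\int_0^Te^{ikR}\,\frac{\Pi(k)-e^{-ikz_*}}{k^2}\,dk.$$
The last fraction is bounded. Letting $R\to\infty$ and applying the Riemann–Lebesgue lemma proves (20).

### 4) The case $\delta\le1$

Define $\mathcal D[F]=\int_0^KF\,(\rho-1)\chi^{-2}dk$. By (17), we must show that $\mathcal D[\Psi_\delta]\ge0$. We use three facts.

- **(a)** By Parseval's identity and (18), $\mathcal D[\sin^2(kh/2)]\ge0$, with equality for large $h$. Also, $\int_0^K\rho\,dk=(2J+1)K$, so $\mathcal D[\sin^2(k\delta/2)]=\pi\delta J/2$.
- **(b)** Letting $h\to\infty$ in (a) gives $\mathcal D[1]=0$.
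- **(c)** By (20), $\mathcal D[H]\le0$ whenever $Hk^2/\chi^2$ is nonnegative and nonincreasing on $[0,K]$.

*Replacing the weights.* Let $\tilde\Psi$ be (7) with the weights $\tilde w_h=\delta e^{-h^2/4}/\sqrt{4\pi}$ and $\tilde v_h=\tilde w_h/2$. These result from replacing $\theta$ by $1/\delta$ in (6). Poisson summation gives $|\delta\theta-1|\le2.01e^{-2K^2}$, and hence
$$|\Psi_\delta-\tilde\Psi|\le3e^{-2K^2}\tilde\Psi. \tag{21}$$

Put $D(k)=4\sum_h\tilde w_h\sin^2(kh/2)$ and $Q=D/k^2$. Carrying out the minimization in (7) gives $\tilde\Psi=\frac12D+\frac14\bigl(D''(0)+D''-D'^2/D\bigr)$. Equivalently,
$$\frac{\tilde\Psi}{k^2}=\frac Q2+\frac{Q(0)-Q}{2k^2}+\frac14\Bigl(Q''-\frac{Q'^2}Q\Bigr). \tag{22}$$
If $Q$ is replaced by $Q_0=(1-e^{-k^2})/k^2$, the right side becomes $\Psi_0/k^2$, where
$$\Psi_0(k)=1-\frac{k^2}{e^{k^2}-1}\le\min\{1,k^2/2\}.$$

*Bounding $g=Q-Q_0$.* By Poisson summation,
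$$k^2g(k)=\sum_{n\ne0}\bigl(e^{-(2Kn)^2}-e^{-(k+2Kn)^2}\bigr).$$
Set $\nu=1.001(2K)^4e^{-K^2}$. Since $K\ge\pi$, we have $\nu\le0.081\delta^3$.

For $|x|\ge\pi$ and $j=2,3,4$, the $j$th derivative of $e^{-x^2}$ has modulus at most $|2x|^je^{-x^2}$. For $k\in[0,K]$, the numbers $|k+2Kn|$ with $n\neq0$, in increasing order, are at least $K,2K,3K,\dots$. Therefore $|(k^2g)^{(j)}|\le\nu(2K)^{j-4}$ on $[0,K]$. Taylor's formula with integral remainder then gives
$$|g|\le\frac\nu{8K^2},\qquad|g'|\le\frac\nu{12K},\qquad|g''|\le\frac\nu{12}.$$

Let $\psi=Q_0'/Q_0=-2\Psi_0/k$, so that $|\psi|\le\min\{k,2/k\}\le\sqrt2$. Note also that $Q\ge0.98/K^2$ on $[0,K]$. From (22),
$$\frac{\tilde\Psi-\Psi_0}{k^2}=\frac g2+\frac{g(0)-g}{2k^2}+\frac{g''}4-\frac{\psi g'}2+\frac{\psi^2g}4-\frac{(g'-\psi g)^2}{4Q}.$$
The moduli of the six terms are at most $\nu$ times $0.007$, $0.021$, $0.021$, $0.019$, $0.007$ and $0.001$, respectively. The error in (21) is below $0.001\nu k^2$, and $0.4|g|\le0.006\nu$. Since $k^2\le\pi^2\chi^2/4$ on $[0,K]$, we conclude that
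$$|\Psi_\delta-\Psi_0|+0.4k^2|g|\le0.1\nu k^2\le0.021\delta^3\chi^2. \tag{23}$$

*Completing the comparison.* Let $H=e^{-k^2}(1/Q_0-0.4)$, which is positive. Then $\Psi_0=0.4(1-e^{-k^2})+0.6-H$, and (23) gives
$$\bigl|\Psi_\delta-(0.4D+0.6-H)\bigr|\le0.021\delta^3\chi^2.$$
With $x=k\delta/2\le\pi/2$, we have
$$\frac{d\log H}{d(k^2)}=-1+\frac{\Psi_0/k^2}{1-0.4Q_0}\le-\frac16,\qquad
\frac{d\log(k^2/\chi^2)}{d(k^2)}=\frac{\delta^2}4\,\frac{1-x\cot x}{x^2}\le\frac1{\pi^2}.$$
Thus (c) applies to $H$. Using (a), (b), and $\tilde w_\delta\ge0.219\delta$, we obtain for $J\ge1$
$$\mathcal D[\Psi_\delta]\ge0.8\pi\delta J\tilde w_\delta-0.021\delta^3(2J+2)K\ge(0.175-0.084)\pi\delta^2J>0.$$
This completes the proof of part 1.

### 5) Parts 2 and 3

For $0<p<1$, we have the classical formula
$$\int_0^\infty t^{p-1}\Bigl(\frac1{e^t-1}-\frac1t\Bigr)dt=\zeta(p)\int_0^\infty t^{p-1}e^{-t}dt.$$
At $p=\frac12$, it gives $\frac1\pi\int_0^\infty\Psi_0k^{-2}dk=\kappa(0)$.

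For a continuous step, (16) holds with integrals in place of sums. Here $\alpha$ is a point mass of weight $-2$ at the origin, $w_h=e^{-h^2/4}/\sqrt{4\pi}$, and $v_h=w_h/2$. The Fourier calculation applies with $E_h=2\sin(kh/2)/k$, and it yields (22) with $Q=Q_0$.

The minimizer $\hat\beta=i\psi$ is the transform of a real $L^2$ function, so smooth compactly supported functions approach the minimum. The infimum is therefore $\frac2\pi\int_0^\infty\Psi_0k^{-2}dk=2\kappa(0)$. This proves part 2.

The limit as $\delta\to0$ follows from (23) and dominated convergence.

As $\delta\to\infty$, the bound $\theta\ge\phi(\delta/2)$ shows that the terms with $n\ge2$ in (19) total $O(\delta^2e^{-7\delta^2/8})$. The substitution $y=\delta/2+2x/\delta$ in (6) and dominated convergence give
$$v_\delta\sim\frac{8\phi(\delta/2)}{\delta^3}\int_{\mathbb R}\frac{x^2\,dx}{2\cosh x}=\frac{\pi^3\phi(\delta/2)}{\delta^3}.$$
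Since $\kappa$ lies between $\delta v_\delta$ and $\delta/4$ times (19), we get $\kappa\sim\delta v_\delta$. ∎

## Appendix C: Proof of Proposition 1

*A general bound.* For a scheme of the form (13), put
$$f_{u,s}(y)=\ell_u(s)+\xi_u(s)(y-s),\qquad m_s=\mathbb E[\xi_U(s)|S=s].$$
Since $X^2=a^2$, the law of $U$ given $(s,y)$ is proportional to $e^{af_{u,s}(y)}\mu(du)$.

Compare it with a law proportional to $e^{aG_u(y)}\mu(du)$, which does not depend on $s$. With $V=G_U(Y)-f_{U,S}(Y)$, the relative entropy between the two is
$$\log\mathbb E[e^{aV}|s,y]-\mathbb E[aV|s,y]\le\mathbb E[F(aV)|s,y],\qquad F(t)\triangleq e^t-1-t.$$
Hence $\mathsf I(U;S|Y)\le\mathbb EF(aV)$. By (3) and (5), the loss is at most
$$\tfrac12a^2(1+a^2)\,\mathbb E\bigl[m_S^2(1+m_S^2)\bigr]+\mathbb EF(aV). \tag{24}$$

For $u=\pm$, choose $G_u(y)=\pm y$, which makes $V=0$. For a threshold $u$, choose $G_u(y)=G(y-u)$, where $G=\sum_s\phi_sf_s/\theta_\Gamma$ is the minimizer in (12) for the fixed step $f$.

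We have $f_s(y)=-y\operatorname{sgn}s+O(1)$ and $G(y)=-|y|+O(1)$, so $|G-f_s|\le2|y-s|+O(1)$. When $|y-s|\le|s|/2$, the difference also decays at a Gaussian rate in $|s|$, because $f_s$ is eventually constant in $s$ on each side. Since $F(t)\le t^2e^{|t|}/2$, dominated convergence gives
$$\frac1{a^2}\sum_s\int\phi(y-s-a\xi_s)\,F\bigl(a(G-f_s)\bigr)\,dy\to\mathcal E(f). \tag{25}$$
The same argument applies to a continuous step, with integrals over $s$. Below, we first let $a\to0$ and then let the energy of $f$ approach its infimum.

*Scheme 1.* Here $V=0$, $m_s=\tanh(as)$, and $a\max|s|=O(\sqrt a)$. The claim follows from (24).

*Scheme 2.* Since $\ell_s=-|s|+O(1)$, we have $m_s=O(a)$. Also, $\Omega\sim2/(a\delta)$ on a grid and $\Omega\sim2/a$ on the line. Neither $m_s$ nor $\Omega$ depends on $s$ or on $P_S$, and $e^{a\ell_s}\le1+O(a)$.

By (24), (25) and Theorem 3, the loss on a grid is at most $(1+o(1))\frac{a\delta}2a^2\tau$. On the line it is at most $(1+o(1))\frac a2a^2\cdot2\kappa(0)$. Both bounds equal $(\kappa+o(1))a^3$.

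*Scheme 3.* Here $N$ is of order $a^{-1/2}$. All the factors $e^{a\ell_u(s)}$ and $\Omega(s)$ are $1+O(\sqrt a)$, and the thresholds have total $\mu$-mass $ar+O(a)$. Counting the thresholds on each side of $s$ gives
$$m_s=a\operatorname{sgn}(s)\,[|s|-r]^++O(a).$$
By (24) and (25), the loss is at most $1+o(1)$ times
$$\frac{a^2}N\Bigl(\tau ar+\frac{a^2}2\sum_s\bigl([|s|-r]^+\bigr)^2\Bigr)\sim\kappa a^3\Bigl(1-\frac{2d}{N\delta}+\frac{2d}{3N\delta}\Bigr)\sim\kappa a^3\Lambda(b_0), \tag{26}$$
where we used $N\delta/(2d)\to b_0$. ∎

## Appendix D: Proof of Proposition 2

### 1) Chains with energy below that of a threshold

Let $\mathcal E_R$ be (11) with each integral restricted to $|y-s|\le R$ and $|y-t|\le R$.

**Lemma 2.** Fix $\delta>0$ and $0<\eta<\tau$. There are constants $R$, $n_0$ and $c_0>0$ such that the following holds for finite chains of any length. If $\mathcal E_R(f)\le\tau-\eta$, then $\operatorname{sgn}\xi_s$ differs from its majority value at no more than $n_0$ sites. If $\mathcal E_R(f)<c_0$, it differs at none.

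*Proof:* In this proof, $C$ denotes constants that depend only on $\delta$. In the notation of (15), let $g_z=\alpha_z^2+\beta_z^2$. For $R\ge\delta$, the nearest-neighbor terms give $\sum_zg_z\le C\mathcal E_R$.

By the Cauchy–Schwarz inequality, the term of (11) for a pair $s<t$ is at most
$$\omega_{t-s}\sum_{s<z<t}g_z,\qquad\omega_h=Ch^3e^{-h^2/4}. \tag{27}$$
The part removed by the truncation obeys the same bound with coefficients $\omega_{h,R}\le\omega_h$ that tend to zero as $R\to\infty$. Hence
$$\mathcal E\le\Bigl(1+C\sum_hh\,\omega_{h,R}\Bigr)\mathcal E_R.$$
Choose $R$ so that $\mathcal E_R\le\tau-\eta$ implies $\mathcal E\le\tau-\eta/2$.

At a sign change, either $|\alpha_z|\ge\frac12$ or both adjacent slopes have modulus at most $\frac12$. The number of sign changes is therefore at most $\mathcal E_R/c_0$ for some $c_0>0$. This proves the second claim.

Now suppose that $\mathcal E_R\le\tau-\eta$ and that there are a positive run and a negative run of at least $n$ sites each. Replacing $f$ by $-f$ if necessary, assume that the positive run is on the left. The quantities
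$$e_s=1-|\xi_s|+\sum_z\exp(-|z-s|)\,g_z$$
sum to at most $C$. We can thus pick sites $i<j$, one in each run, with $e_i,e_j\le C/n$.

Keep $f_s$ for $i\le s\le j$. Extend it to the whole grid by $f_i$ on the left and by $f_j$ on the right. By (27), the pairs not contained in $[i,j]$ contribute at most $C(e_i+e_j)$.

Next, add $(1-\xi_i)(y-i)$ to every function with $s\le i$, and add $(-1-\xi_j)(y-j)$ to every function with $s\ge j$. This changes at most two of the differences (15), each by $O(1/n)$. By (27), the square root of the pair sum changes by $O(1/n)$.

The result is an interface with energy at most $\tau-\eta/2+O(1/n)$. For a large enough $n=n(\delta,\eta)$, this contradicts Theorem 3. So all runs of one of the two signs are shorter than $n$, and we may take $n_0=n(1+\tau/c_0)$. ∎

### 2) Splitting the loss among auxiliary symbols

Since $b$ is bounded, $N=O(a^{-1/2})$. Consider any scheme, and let $\mathsf L'$ be its loss. We may assume that $\mathsf L'\le2\kappa a^3$, since otherwise there is nothing to prove. Fix $0<\eta<\tau/2$ and take $R$, $n_0$, $c_0$ from Lemma 2. All estimates below are uniform over such schemes and over $u$.

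Write $x(u,s)=a\xi_u(s)$ and $q_u(s)=N\,\mathbb P[S=s|U=u]$. Let $\langle\cdot\rangle$ denote averaging over $u$ with respect to $P_U$. Put $m_s=\langle q_u(s)\xi_u(s)\rangle$, and define $\gamma_s$ by $p(y|s)=\phi_s(y)e^{a\gamma_s(y)}$. Then
$$\gamma_s(y)=m_s(y-s)+O(a)\qquad\text{for }|y-s|\le R.$$
The posterior density of $U$ with respect to $P_U$ is
$$p(u|s,y)=q_u(s)\exp\bigl(a\xi_u(s)(y-s)-\tfrac12a^2\xi_u(s)^2-a\gamma_s(y)\bigr). \tag{28}$$

Let $\Delta(p,p')=p\log(p/p')-p+p'$, which is at least $(\sqrt p-\sqrt{p'})^2$. Define the cost of the symbol $u$ as
$$B_u=\frac1{a^2}\sum_s\int p(y|s)\,\Delta\bigl(p(u|s,y),p(u|y)\bigr)\,dy+\frac12\sum_sq_u(s)\bigl(1-\xi_u(s)^2\bigr).$$
The first term averages to $N\mathsf I(U;S|Y)/a^2$. Hence (3) and (4) give
$$\langle B_u\rangle+\frac12\sum_sm_s^2\le\frac{N\mathsf L'}{a^2(1-a^2)}=O(\sqrt a). \tag{29}$$
In particular,
$$\sum_s\ \sup_{|y-s|\le R}\gamma_s(y)^2=O(\sqrt a). \tag{30}$$

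### 3) Cheap symbols have almost constant sign

Let $q_u^*=\max_sq_u(s)$. Let $\epsilon_u$ be the majority value of $\operatorname{sgn}\xi_u(s)$, with ties resolved as $+1$. Call $u$ *cheap* if $B_u\le(\tau-2\eta)q_u^*$.

Let $u$ be cheap, and let $s'=s+\delta$. On $[s,s']$, both $p(y|s)$ and $p(y|s')$ are bounded below. The lower bound on $\Delta$ and the triangle inequality give
$$\int_s^{s'}\Bigl(\sqrt{p(u|s,y)}-\sqrt{p(u|s',y)}\Bigr)^2dy=O(a^2q_u^*).$$
By (28), it follows that $|\sqrt{q_u(s)}-\sqrt{q_u(s')}|=O(a\sqrt{q_u^*})$. Since $Na\to0$, we get $q_u(s)=(1+o(1))q_u^*$ at every site. Consequently, $p(u|s,y)=(1+o(1))q_u^*$ whenever $|y-s|\le R$.

In $B_u$, restrict the integrals to $|y-s|\le R$. Then replace $p(u|y)$, for each $y$, by the value $\bar p(y)$ that minimizes the sum over $s$. Neither operation increases the cost.

The minimizer $\bar p(y)$ is a weighted mean of the remaining values $p(u|s,y)$, so it is also $(1+o(1))q_u^*$. For such arguments,
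$$\Delta(p,\bar p)=(1+o(1))\tfrac12q_u^*(\log p-\log\bar p)^2.$$
By (28), $\log p(u|s,y)=a(f_s-\gamma_s)$ for the chain
$$f_s(y)=a^{-1}\log q_u(s)-\tfrac12a\,\xi_u(s)^2+\xi_u(s)(y-s).$$
With $G=a^{-1}\log\bar p$, we therefore have
$$\frac12\sum_s\int_{|y-s|\le R}\phi_s(G-f_s+\gamma_s)^2dy+\frac12\sum_s\bigl(1-\xi_u(s)^2\bigr)\le(1+o(1))\frac{B_u}{q_u^*}.$$
Remove $\gamma_s$ using (30) and the triangle inequality. Then apply (12), whose denominator is at most $\theta_\Gamma$. This yields
$$\mathcal E_R(f)\le B_u/q_u^*+o(1).$$

For small $a$, Lemma 2 now applies. At most $n_0$ sites have $\operatorname{sgn}\xi_u(s)\ne\epsilon_u$, and if there is such a site, then $B_u\ge c_0q_u^*/2$. At every other site, $|\xi_u(s)-\epsilon_u|\le1-\xi_u(s)^2$. Thus every cheap $u$ satisfies
$$\sum_sq_u(s)\,|\xi_u(s)-\epsilon_u|\le(2+4n_0/c_0)B_u. \tag{31}$$

If $u$ is not cheap, each single term on the left of (31) is at most $2q_u^*\le2B_u/(\tau-2\eta)$. Averaging over all $u$ and using (29), we obtain, for every $s$,
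$$\mathbb E\bigl[\,|\xi_U(s)-\epsilon_U|\ \big|\ S=s\bigr]=O(\sqrt a). \tag{32}$$

### 4) The mean sign must drift

Let $\bar\epsilon_s=\mathbb E[\epsilon_U|S=s]$. By (29) and (32),
$$\mathbb E[\epsilon_U\xi_U(s)|S=s]-\bar\epsilon_sm_s=1+O(\sqrt a).$$
Expanding (28) therefore gives, for $|y-s|\le\delta$,
$$\mathbb E[\epsilon_U|s,y]=\bar\epsilon_s+a(y-s)+O(a^{3/2}).$$
On the other hand, Pinsker's inequality gives
$$\mathbb E\bigl[(\mathbb E[\epsilon_U|S,Y]-\mathbb E[\epsilon_U|Y])^2\bigr]\le2\,\mathsf I(U;S|Y)=O(a^3).$$
Comparing the states $s$ and $s+\delta$ on the interval $y\in[s,s+\delta]$ and summing over $s$, we find
$$\sum_s(\bar\epsilon_{s+\delta}-\bar\epsilon_s-a\delta)^2=O(Na^3).$$
By the Cauchy–Schwarz inequality, for every $s$,
$$\bar\epsilon_s-\bar\epsilon_{-s}=2as+O(Na^{3/2}). \tag{33}$$

### 5) The cost of the drift

Let $\lambda_s=a\operatorname{sgn}(s)[|s|-r]^+$, where $r\ge0$ is now the smallest number for which $\sum_s|\lambda_s|\le\tau$. Put $t=1-2\eta/\tau$. For small $a$, every $u$ satisfies
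$$B_u+t\sum_s\lambda_sq_u(s)\bigl(\xi_u(s)-\epsilon_u\bigr)\ge0. \tag{34}$$

For cheap $u$, this follows from (31), because $\max_s|\lambda_s|=O(\sqrt a)$. For any other $u$, the differences $\xi_u(s)-\epsilon_u$ all have the same sign and have modulus at most $2$. Since $\lambda$ is odd, the second term of (34) is then at least $-tq_u^*\sum_s|\lambda_s|\ge-(\tau-2\eta)q_u^*$, which proves (34).

Average (34) over $u$, and use $\frac12m_s^2\ge t\lambda_sm_s-\frac12t^2\lambda_s^2$ together with $t\le1$. This gives
$$\langle B_u\rangle+\frac12\sum_sm_s^2\ge t\sum_s\Bigl(\lambda_s\bar\epsilon_s-\frac12\lambda_s^2\Bigr). \tag{35}$$

Because $|\lambda_s|$ is nondecreasing in $|s|$, Chebyshev's sum inequality gives $\sum_s\lambda_ss\ge\frac{N\delta}5\sum_s|\lambda_s|$. By (33) and the oddness of $\lambda$,
$$\sum_s\lambda_s\bar\epsilon_s=\bigl(1+O(\sqrt a)\bigr)\sum_sas\lambda_s.$$
Moreover, $\lambda_s^2\le as\lambda_s$, and $\sum_s|\lambda_s|=\tau$ whenever $r>0$. Combining these facts with (29) and (35) yields
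$$\mathsf L'\ge(t-o(1))\frac{a^2}N\sum_s\Bigl(as\lambda_s-\frac12\lambda_s^2\Bigr)=(t-o(1))\frac{a^2}N\Bigl(\tau ar+\frac12\sum_s\lambda_s^2\Bigr). \tag{36}$$

It remains to evaluate (36). We have $a\sum_s|s|=a\delta\lfloor N^2/4\rfloor=\tau b^2+O(a)$.

- If $b_0<1$, then $r=0$ for small $a$. The right side of (36) is $(t-o(1))a^4\mathbb V[S]/2$, which equals $(t-o(1))\kappa a^3\Lambda(b)$.
- If $b_0\ge1$, then $\sum_s|\lambda_s|\to\tau$, so $N\delta/2-r\sim\sqrt{2\kappa/a}$. The calculation in (26) shows that the right side of (36) is again $(t-o(1))\kappa a^3\Lambda(b)$.

Taking the infimum over schemes and letting $\eta\to0$ completes the proof. ∎
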